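# Hidden monotonicity on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth operator $F$ on $\mathbb R^n$ determines, for every Riemannian metric $G$, a vector field $G^{-1}F$ with the same zeros. We ask when $G$ can be chosen to be a Hadamard metric for which this field is strongly monotone. Suppose that $n\geqslant 4$ and that the one-form $\sum F_i\,dx_i$ is completely nonholonomic, as it is for generic $F$. We prove that such a metric exists if and only if $F$ has exactly one zero and the symmetric part of its Jacobian is positive definite there. No coercivity or global stability has to be assumed. The conclusion fails for gradients, and for an open set of operators in the plane. Applications are given to minimax problems and to variational inequalities on a ball. For the latter, under the corresponding assumptions and with an interior solution, there is exactly one further obstruction, which lies in $\mathbb Z/2$.

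## 1. Introduction

Most global results on the equation $F(x)=0$ rest on monotonicity. An operator $F$ from $\mathbb R^n$ to its dual is strongly monotone if, for some $\rho>0$,
$$\langle F(x)-F(y),x-y\rangle\geqslant\rho|x-y|^2\quad\forall x,y\in\mathbb R^n .$$
A continuous operator of this kind has exactly one zero, and the proximal point algorithm converges to it [15]. Németh [13] introduced monotone vector fields on Riemannian manifolds, and Li, López and Martín-Márquez [10] proved both facts on every Hadamard manifold. Their theory has since been extended in many directions; see [5, 11] for recent work.

The usual motivation for this theory is that a problem which is not monotone may become monotone when the metric is changed. Examples can be found in [6, 14, 18]. They leave open the question of its scope: *which problems become monotone on some Hadamard manifold?*

To make the question precise, regard $F$ as the one-form $\alpha=\sum F_i\,dx_i$. A metric with matrix $G$ turns $\alpha$ into the vector field $A=G^{-1}F$. This is how the Riemannian gradient of a function, and the field associated with a saddle function in [10], are formed. The zeros do not depend on $G$. Neither does the symmetric part of $DF$ at a zero, considered as a quadratic form. Hence, if $A$ is strongly monotone for a Hadamard metric, then $F$ has exactly one zero $p$ and $DF(p)+DF(p)^{\mathsf T}$ is positive definite.

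Our main result, Theorem 5.1, is the converse.

> *Let $n\geqslant4$, and let $\alpha$ be a smooth, completely nonholonomic one-form on $\mathbb R^n$. If $F$ has exactly one zero $p$ and $DF(p)+DF(p)^{\mathsf T}$ is positive definite, then $G^{-1}F$ is strongly monotone for some Hadamard metric $G$.*

Complete nonholonomy is the bracket condition of Chow and Hörmander for the hyperplane field $\ker\alpha$. It holds for generic $F$, and also whenever $DF-DF^{\mathsf T}$ has rank at least four everywhere. For instance, the theorem applies to
$$F(x)=(1-|x|^2)x+Jx,\qquad x\in\mathbb R^4, \tag{1.1}$$
where $J$ is the standard complex structure. Here $\langle F(x),x\rangle\to-\infty$ at infinity, and every trajectory of $-F$ that starts outside the unit ball diverges.

The earlier results known to us are of a different kind. Da Cruz Neto, Melo and Sousa [7] found obstructions to strict monotonicity in terms of the manifold. Boumal, Criscitiello and Rebjock [3] constructed complete metrics that make a function convex, assuming a global Polyak–Łojasiewicz inequality. Giesl [8] constructed contraction metrics for a fixed vector field on the basin of an exponentially stable equilibrium. In work on hidden monotone games, such as [16], a monotone representation is part of the hypotheses. In Theorem 5.1, the only condition involving more than one point is uniqueness of the zero.

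The theorem is an existence statement. Our metric depends on $p$, and no lower bound on its curvature is claimed. We do not know whether the theorem holds for $n=3$.

Section 2 collects the background and shows that the hypothesis is generic. In Section 3 we reduce the construction of the metric to finding polar coordinates in which $\alpha$ is positive along the rays, with infinite integral. Section 4 contains the central step: any homotopy of a flow transverse to $\ker\alpha$ can be realized by a change of coordinates. Flexibility of individual transverse curves in dimension at least four was studied by Martínez-Aguirre and del Pino [12]. We need it for an entire flow, and we obtain it from the controllability of diffeomorphism groups, following an idea of Agrachev and Caponigro [1]. Section 5 contains the main theorem and its consequence for the proximal point algorithm. In Section 6 we examine the three classes of problems treated in [10]: optimization, minimax problems and variational inequalities.

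## 2. Preliminaries

Manifolds are second countable, and all objects are of class $C^\infty$ unless stated otherwise. A *Hadamard metric* on $\mathbb R^n$ is a complete Riemannian metric of nonpositive sectional curvature. Given such a metric and a one-form $\alpha$, let $A$ be the vector field with $\langle A,\cdot\rangle=\alpha$. Following [10], we consider the inequality
$$\langle A(x),\exp_x^{-1}y\rangle+\langle A(y),\exp_y^{-1}x\rangle\leqslant-\rho\,\mathrm d^2(x,y)\quad\forall x,y. \tag{2.1}$$
We call $\alpha$ *monotone* if (2.1) holds with $\rho=0$, and *strongly monotone* if it holds with some $\rho>0$.

If $\gamma:[0,1]\to\mathbb R^n$ is the geodesic from $x$ to $y$, then the left side of (2.1) equals $\alpha(\gamma'(0))-\alpha(\gamma'(1))$. Thus (2.1) is equivalent to
$$\nabla\alpha(\xi,\xi)\geqslant\rho|\xi|^2\quad\text{for every tangent vector }\xi. \tag{2.2}$$

**Definition 2.1.** A one-form on $\mathbb R^n$ is *monotonizable* if it is strongly monotone for some Hadamard metric. A zero $p$ of $\alpha=\sum F_i\,dx_i$ is *positive* if $DF(p)+DF(p)^{\mathsf T}$ is positive definite.

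Both notions are invariant under diffeomorphisms. At a zero, $\nabla\alpha$ does not depend on the metric, so every zero of a monotonizable form is positive. Moreover, if $\alpha$ is monotone and $\gamma$ is a nonconstant geodesic starting at a positive zero, then
$$\alpha(\gamma'(t))>0\quad\forall t>0. \tag{2.3}$$
Indeed, this function is nondecreasing, vanishes at $0$ and has positive derivative there.

The next result is a special case of [10, Theorems 3.7 and 4.3, Corollary 4.8].

**Proposition 2.2.** *A continuous, strongly monotone vector field $A$ on a Hadamard manifold has exactly one singularity. For every initial point and every sequence $\{\lambda_k\}\subset(0,1)$, the proximal point algorithm*
$$A(x_{k+1})=\lambda_k\exp_{x_{k+1}}^{-1}x_k \tag{2.4}$$
*is well defined and converges to that singularity.*

A vector field $E$ is *horizontal* for $\alpha$ if $\alpha(E)=0$. An *integral submanifold* of $\alpha$ is a nonempty embedded submanifold on which $\alpha$ pulls back to zero.

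**Definition 2.3.** A one-form $\alpha$ is *completely nonholonomic* if, at every point where $\alpha\neq0$, the local horizontal fields and their iterated brackets span the tangent space.

This property is local and is invariant under diffeomorphisms. It holds if $\alpha\wedge d\alpha\ne0$ wherever $\alpha\neq0$, and hence if $d\alpha$ has rank at least four everywhere.

We use two standard theorems.

- *Thom's theorem* [9, Chapter II, §4]. Given countably many submanifolds of jet spaces, the maps whose jets are transverse to all of them form a residual, hence dense, set in the Whitney $C^\infty$ topology. The word *generic* refers to such residual sets.
- *Sussmann's orbit theorem* [17]. Consider the group generated by the flows of a family of complete vector fields. Each of its orbits is an immersed submanifold. The tangent spaces of the orbit are spanned by the values of the fields $g_*Y$, with $g$ in the group and $Y$ in the family.

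**Proposition 2.4.** *For $n\geqslant3$, a generic one-form on $\mathbb R^n$ is completely nonholonomic, and $DF+DF^{\mathsf T}$ is invertible at each of its zeros.*

*Proof.* Consider points where a given coefficient of $\alpha$, say $F_n$, is nonzero. The fields $E_i=\partial_i-(F_i/F_n)\partial_n$, $i<n$, are horizontal, and $(\operatorname{ad}E_1)^{j+1}E_2=c_j\partial_n$, where
$$c_0=-d\alpha(E_1,E_2)/F_n,\qquad c_{j+1}=E_1c_j+c_j\,\partial_n(F_1/F_n). \tag{2.5}$$
Thus $c_j$ is a function of the $(j+1)$-jet of $F$, and its derivative with respect to the jet coordinate $\partial_1^{j+1}F_2$ is $-1/F_n$. Consequently, $c_0=\dots=c_n=0$ defines a submanifold of codimension $n+1$, which the jet of a generic form avoids.

The equations $F=0$ and $\det(DF+DF^{\mathsf T})=0$ define a finite union of submanifolds of codimension at least $n+1$. These are avoided as well. $\square$

## 3. Monotone forms and polar coordinates

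Write points of $\mathbb R^n\setminus\{0\}$ as $r\theta$, with $r>0$ and $\theta\in S^{n-1}$. Let $\partial_r$ be the unit radial field.

**Definition 3.1.** A one-form $\alpha$ on $\mathbb R^n$ is in *polar position* if $0$ is a positive zero, $\alpha(\partial_r)>0$ away from $0$, and $\int_0^\infty\alpha(\partial_r)\,dr=\infty$ along every ray.

**Theorem 3.2.** *Let $n\geqslant2$. A one-form on $\mathbb R^n$ is monotonizable if and only if its pullback by some diffeomorphism of $\mathbb R^n$ is in polar position.*

*Moreover, let $\alpha$ be in polar position and let $K=\{r\theta:0\leqslant r\leqslant R(\theta)\}$, where $R$ is smooth and positive. Then there is a Hadamard metric for which (2.2) holds with $\rho=1/2$ and $K$ is convex.*

*Proof.* Suppose that $\alpha$ is strongly monotone, and let $p$ be its zero. In normal coordinates at $p$, inequality (2.2) gives $\alpha(\partial_r)\geqslant\rho r$. This proves necessity. It remains to prove the last assertion.

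*Step 1: a normal form.* After a linear change of coordinates, the symmetric part of $DF(0)$ is the identity. Put
$$f(x)=\int_0^1\langle F(tx),x\rangle\,dt .$$
Then $f(x)=|x|^2/2+O(|x|^3)$ and $\partial_rf=\alpha(\partial_r)$. Fix a smooth function $\kappa$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\delta>0$, set
$$\sigma(x)=\bigl(1-\kappa(|x|/\delta)\bigr)|x|+\kappa(|x|/\delta)\sqrt{2f(x)},\qquad \Phi(x)=\sigma(x)\frac{x}{|x|}.$$
The map $\Phi$ is the identity near $0$. As $\delta\to0$, the maps $\delta^{-1}\Phi(\delta\,\cdot)$ tend to the identity and the maps $\delta^{-1}F(\delta\,\cdot)$ tend to $DF(0)$, in $C^\infty$ on the ball of radius $6$. For small $\delta$, therefore, $\sigma$ has positive derivative and is unbounded along each ray. So $\Phi$ is a diffeomorphism.

Use $\Phi$ as a new coordinate system, with polar coordinates $(\sigma,\theta)$. For small $\delta$, the following assertions hold.

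(a) On $\{\sigma\leqslant5\delta\}$, the symmetric part of the Euclidean derivative of $\alpha$ differs from the identity by at most $1/4$ in operator norm.

(b) On $\{\sigma\geqslant3\delta\}$ we have $f=\sigma^2/2$. Hence $\alpha=\sigma\,d\sigma+b$ there, where $b$ is a one-form on $S^{n-1}$ depending on $\sigma$.

(c) $K=\{\sigma\leqslant S(\theta)\}$, where $S$ is smooth and $S>5\delta$.

*Step 2: the metric.* We use a warped product
$$g=v(\sigma)^{-2}d\sigma^2+w(\sigma)^2g_S ,$$
where $g_S$ is the round metric, with connection $\nabla^S$. Primes denote derivatives in $\sigma$. Choose a smooth, positive, nondecreasing function $\Lambda$ on $[3\delta,\infty)$ such that, on every sphere,
$$\Lambda\geqslant|b|+\tfrac12\sigma|b'|,\qquad\Lambda^2\geqslant|\nabla^Sb| .$$
Choose $w$ smooth and convex, with $w(\sigma)=\sigma$ on $[0,4\delta]$ and
$$w(\sigma)\geqslant2e^{\sigma}\Lambda(\sigma+1),\qquad w(\sigma)^2>\max S\cdot\max|\nabla^SdS|\qquad\forall\sigma\geqslant5\delta. \tag{3.1}$$
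Put $q=w'/w$. By convexity, $w\geqslant\sigma$, $w'\geqslant1$ and $\sigma q\geqslant1$.

Define $v>0$ by $v=1$ on $[0,3\delta]$ and
$$(v^2)'=8\,\kappa(\sigma/\delta-2)\,\frac{\Lambda^2w'}{\sigma^2w^3}\qquad\text{for }\sigma\geqslant3\delta .$$
For large integers $j$, (3.1) gives
$$\int_j^{j+1}\frac{\Lambda^2w'}{w^3}\,d\sigma\leqslant\frac{\Lambda(j+1)^2}{2w(j)^2}\leqslant e^{-2j}.$$
Thus $v$ is nondecreasing and bounded, and $g$ is complete. It is Euclidean near $0$.

In terms of the arclength $s$ on the rays, $g=ds^2+w^2g_S$, and $w_s=vw'$ is nondecreasing and at least $1$. The sectional curvatures of this warped product lie between $-w_{ss}/w$ and $(1-w_s^2)/w^2$ (see [2]). Hence $g$ is a Hadamard metric.

*Step 3: monotonicity.* On $\{\sigma\leqslant3\delta\}$, inequality (2.2) follows from (a). Elsewhere, write a tangent vector as $\xi=a\,v\partial_\sigma+w^{-1}y$, with $a\in\mathbb R$ and $y$ tangent to $S^{n-1}$. Then $|\xi|^2=a^2+|y|^2$, where $|y|$ is the round norm. The formulae for the connection of a warped product give
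$$\nabla\alpha(\xi,\xi)=(v^2+\sigma vv')a^2+\sigma v^2q|y|^2+\frac vw\,a\,(b'-2qb)(y)+\frac{\nabla^Sb(y,y)}{w^2}. \tag{3.2}$$
The choice $v=1$, $w=\sigma$ in (3.2) gives the Euclidean derivative. By (a), it follows that on $[3\delta,5\delta]$
$$\sigma^{-1}\bigl|a\,(b'-2b/\sigma)(y)\bigr|\leqslant\tfrac14|\xi|^2,\qquad\sigma^{-2}|\nabla^Sb(y,y)|\leqslant\tfrac14|y|^2. \tag{3.3}$$
On $[3\delta,4\delta]$ we have $w=\sigma$. There, (3.2) is at least $(v^2-v/4-1/4)|\xi|^2\geqslant|\xi|^2/2$.

Now let $\sigma\geqslant4\delta$. The last term of (3.2) has absolute value at most $|y|^2/4$. This follows from (3.3) for $\sigma\leqslant5\delta$ and from (3.1) for $\sigma\geqslant5\delta$. Since $\sigma q\geqslant1$, the mixed term has absolute value at most
$$\frac{2vq\Lambda}{w}|a||y|\leqslant\frac{4q\Lambda^2}{\sigma w^2}a^2+\frac{\sigma v^2q}4|y|^2=\sigma vv'a^2+\frac{\sigma v^2q}4|y|^2 .$$
Therefore (3.2) is at least $v^2a^2+(\frac34\sigma v^2q-\frac14)|y|^2\geqslant|\xi|^2/2$.

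*Step 4: convexity of $K$.* Let $\Psi=\sigma-S(\theta)$. If $\xi\neq0$ is tangent to $\partial K$, then $va=dS(y)/w$. The same connection formulae give
$$\nabla d\Psi(\xi,\xi)=(vv'+2v^2q)a^2+v^2q|y|^2-w^{-2}\nabla^SdS(y,y)>0,$$
where we used (3.1) and $q\geqslant1/\sigma$. Thus a geodesic segment in $K$ with interior endpoints cannot touch $\partial K$.

The pairs of interior points whose connecting segment lies in $\operatorname{int}K$ therefore form a nonempty, open and closed subset of the connected set $\operatorname{int}K\times\operatorname{int}K$. Hence $\operatorname{int}K$ is convex, and so is its closure. $\square$

## 4. Flows transverse to a nonholonomic form

Throughout this section, $n\geqslant4$ and $\alpha$ is a nowhere-zero, completely nonholonomic one-form on an $n$-dimensional manifold.

The idea is as follows. A flow transverse to $\ker\alpha$ remains transverse if any horizontal field is added to it. As it crosses a hypersurface, we can therefore make it perform any horizontal motion within that hypersurface. We show that, on generic hypersurfaces, these motions suffice to prescribe the passage map of a flow box.

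**Lemma 4.1.** *There are countably many nowhere-zero vector fields $\ell_j$, defined on open sets, such that every $(n-2)$-dimensional integral submanifold $P$ of $\alpha$ contains an arc of a trajectory of some $\ell_j$.*

*Proof.* Call a tensor *flat* at a point if it vanishes there to infinite order. The zeros of a nowhere flat tensor lie in a countable union of hypersurfaces. Indeed, at a zero of order $k$, some derivative of order $k-1$ of a component vanishes and has nonzero differential. By Baire's theorem, a submanifold contained in such a union has a nonempty open part contained in one of the hypersurfaces.

The form $\alpha\wedge d\alpha$ is nowhere flat. To see this, suppose that it is flat at $x$. If $\alpha(E)$ and $\alpha(E')$ are flat at $x$, then so are $d\alpha(E,E')$ and $\alpha([E,E'])$. Thus all brackets of horizontal fields lie in $\ker\alpha$ at $x$, a contradiction.

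The pullback $\alpha|_H$ to any hypersurface $H$ is also nowhere flat. Suppose that it is flat at $x$, and write $H=\{z=0\}$ locally. The fields $E$ for which $(Ez)|_H$ is flat at $x$ form a Lie algebra containing the horizontal fields. Their values at $x$ lie in $T_xH$, which is again a contradiction.

We now construct the $\ell_j$. Cover $\{\alpha\wedge d\alpha\ne0\}$ by countably many open sets, each carrying horizontal fields $E_1,E_2$ and $\ell\neq0$ such that
$$d\alpha(E_1,E_2)\neq0,\qquad d\alpha(\ell,E_1)=d\alpha(\ell,E_2)=0 .$$
This is possible because $\ker\alpha$ has rank $n-1\geqslant3$. At a point of $P$ in such a set, $d\alpha$ vanishes on the hyperplane $TP$ of $\ker\alpha$. Hence $d\alpha=\eta\wedge\eta'$ on $\ker\alpha$, for linear forms with $\ker\eta=TP$. The displayed conditions force $\eta(\ell)=0$, so $\ell$ is tangent to $P$.

If $P$ misses all these sets, then an open part of $P$ lies in one of countably many fixed hypersurfaces $H$. There are two cases.

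- This part meets $\{\alpha|_H\neq0\}$. There $TP=\ker(\alpha|_H)$, and we use countably many nowhere-zero local sections of this bundle whose domains cover that set.
- This part lies in the zero set of $\alpha|_H$. A smaller part is then open in one of countably many fixed hypersurfaces of $H$. We use nowhere-zero local fields tangent to those hypersurfaces.

Extending these fields locally to the ambient manifold completes the family. $\square$

**Lemma 4.2.** *Suppose that $\alpha$ is defined on $D\times(0,1)$ and $\alpha(\partial_t)>0$, where $t$ is the second coordinate. Let $I\subset(0,1)$ be an open interval, and let $C\subset D$ be compact with empty interior. Then there is a function $u:D\to I$ such that the pullback $\beta$ of $\alpha$ by $x\mapsto(x,u(x))$ has the following properties.*

(i) *The zero set of $\beta$ is discrete and disjoint from $C$.*

(ii) *The form $\beta$ has no integral hypersurface.*

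*Proof.* Write $\alpha=c\,dt+\beta_t$, where $\beta_t$ is a form on $D$ and $c>0$. The equation $\beta=0$ reads $du=-\beta_u/c$. It defines a closed submanifold of codimension $n-1$ in the space of $1$-jets. Hence the zeros of $\beta$ are nondegenerate for an open dense set of functions $u$.

A small local perturbation of $u$ moves a nondegenerate zero to any sufficiently close point. Only finitely many zeros lie in $C$, so (i) holds on an open dense set.

Let $\ell$ be one of the fields of Lemma 4.1, and let $\ell'$ be its component tangent to $D$. If the graph of $u$ contains an arc of a trajectory of $\ell$, then along that arc
$$\ell^{\,k}\bigl(t-u(x)\bigr)=0,\qquad k=1,\dots,n. \tag{4.1}$$
The first equation forces $\ell'\ne0$. In local coordinates, the left side of the $k$th equation is $-D^ku(\ell',\dots,\ell')$ plus terms involving derivatives of $u$ of lower order. Thus (4.1) defines a submanifold of codimension $n>\dim D$ in the space of $n$-jets.

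A generic $u$ avoids all these countably many submanifolds. Its graph then contains no $(n-2)$-dimensional integral submanifold of $\alpha$, which gives (ii). $\square$

The next lemma is an elementary, time-dependent variant of the theorem of Agrachev and Caponigro [1]. We include a proof because we need compact supports. All isotopies start at the identity.

**Lemma 4.3.** *Let $\beta$ be a nowhere-zero one-form without integral hypersurfaces on a manifold $U$. The time-one map of any compactly supported isotopy of $U$ is also the time-one map of a compactly supported isotopy whose velocity field $Y_s$ satisfies $\beta(Y_s)=0$.*

*Proof.* The time-one maps of isotopies of the second kind form a group $\Gamma$. Let $\mathcal Y$ consist of the fields $g_*Y$, where $g\in\Gamma$ and $Y$ is compactly supported and horizontal for $\beta$. By conjugation, the flow of any time-dependent functional multiple of a member of $\mathcal Y$ lies in $\Gamma$.

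Apply the orbit theorem to the compactly supported horizontal fields. The tangent spaces of an orbit contain $\ker\beta$, and no orbit is an integral hypersurface. So the orbits are open, and $\mathcal Y$ spans every tangent space.

Let $K$ be a compact set supporting the given isotopy. Choose $Y_1,\dots,Y_m\in\mathcal Y$ spanning the tangent spaces near $K$. Denote the flow of $Y$ by $e^{\tau Y}$, and put
$$E_i(\tau,x)=e^{\tau_iY_i}\circ\dots\circ e^{\tau_1Y_1}(x),\qquad\tau\in\mathbb R^m,$$
with $E_0(\tau,x)=x$. Restrict $\tau$ to the orthogonal complement of the kernel of $\tau\mapsto\sum\tau_iY_i(x)$. The inverse function theorem then gives a smooth map $\tau(x,y)$, defined for $x$ near $K$ and $y$ near $x$, such that $\tau(x,x)=0$ and $E_m(\tau(x,y),x)=y$.

By subdividing the isotopy, it suffices to treat a diffeomorphism $\psi$ supported in $K$ and $C^1$-close to the identity. The function $\mu(x)=\tau(x,\psi(x))$, extended by zero, is then $C^1$-small and supported in $K$. Consequently, the maps
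$$x\longmapsto e^{s\mu_i(x)Y_i}\bigl(E_{i-1}(\mu(x),x)\bigr),\qquad 0\leqslant s\leqslant1,\quad1\leqslant i\leqslant m,$$
are diffeomorphisms. Taken in order, they join the identity to $\psi$. On the $i$th stage the velocity is a functional multiple of $Y_i$. Hence $\psi\in\Gamma$. $\square$

**Proposition 4.4.** *Suppose that $\alpha$ is defined on $Q=D\times(0,1)$ and $\alpha(\partial_t)>0$. Let $\psi$ be the time-one map of a compactly supported isotopy of $D$.*

(i) *There is a diffeomorphism $H$ of $Q$ with $(H^*\alpha)(\partial_t)>0$. It equals the identity for $t$ near $0$ and for $x$ outside a compact set, and it equals $(x,t)\mapsto(\psi(x),t)$ for $t$ near $1$.*

(ii) *If $D$ is compact and $\psi$ is the identity, then we can also require that $\int_0^1(H^*\alpha)(\partial_t)\,dt\geqslant1$ for every $x\in D$.*

*Proof.* Let $\psi_s$ be the isotopy, supported in a compact set $K$. In case (ii), take $\psi_s=\mathrm{id}$ and $K=D$. Put $t_1=1/3$ and $t_2=2/3$.

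By Lemma 4.2, choose $u_1$ with values in a small interval about $t_1$. Let $\beta^1$ be the induced form and $Z_1$ its zero set. The set
$$C=\bigcup_{0\leqslant s\leqslant1}\psi_s(Z_1\cap K)$$
is a finite union of smooth compact curves, so it has empty interior. Choose $u_2$ with values in a small interval about $t_2$ such that the zero set $Z_2$ of the induced form $\beta^2$ misses $C$.

There is a diffeomorphism of $Q$ that preserves each vertical line, equals the identity for $t$ near $0$ and $1$, and takes the slices $t=t_i$ to the graphs of $u_i$. Conjugation by it preserves all the required properties of $H$. We may thus assume that $\alpha=c\,dt+\beta_t$ with $c>0$ and $\beta_{t_i}=\beta^i$.

Multiply the velocity field of $\psi_s$ by a function equal to $1$ near $C$ and compactly supported in $D\setminus Z_2$. The resulting isotopy $\chi_s$ agrees with $\psi_s$ near $Z_1\cap K$. Therefore $\chi_s^{-1}\psi_s$ is compactly supported in $D\setminus Z_1$.

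By Lemma 4.3, there are time-dependent fields $Y^i_s$, compactly supported in $D\setminus Z_i$, with time-one maps $\chi_1^{-1}\psi$ for $i=1$ and $\chi_1$ for $i=2$, such that
$$\beta^i(Y^i_s)\geqslant0. \tag{4.2}$$
In fact, equality holds here.

In case (ii), we choose the $Y^i_s$ differently. Cover $D$ by compact sets $K_i\subset D\setminus Z_i$, $i=1,2$. Take a field compactly supported in $D\setminus Z_i$ on which $\beta^i$ is nonnegative everywhere and positive on $K_i$. Follow its flow for unit time, and then return to the identity by Lemma 4.3. Repeat this loop sufficiently often. We obtain fields $Y^i_s$ satisfying (4.2), with time-one map the identity, such that $\int\beta^i\geqslant2$ along every trajectory starting in $K_i$.

In both cases, reparametrize so that $Y^i_s$ vanishes for $s$ outside a compact subset of $(0,1)$. For $t$ near $t_i$, choose a field $W^i_t$ with $\beta_t(W^i_t)=1$ near the support of $Y^i$. Put
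$$Y^i_{s,t}=Y^i_s+(\beta^i-\beta_t)(Y^i_s)\,W^i_t .$$
Then $\beta_t(Y^i_{s,t})=\beta^i(Y_s^i)\geqslant0$. For small $\varepsilon>0$, let $\varphi_t$ be the isotopy generated by
$$\varepsilon^{-1}\sum_{i=1}^2Y^i_{(t-t_i)/\varepsilon,\;t}.$$
On the velocity of each curve $t\mapsto(\varphi_t(x),t)$, the value of $\alpha$ is at least $c>0$.

In the variable $s=(t-t_i)/\varepsilon$, the generating field is $Y^i_{s,t_i+\varepsilon s}$. It tends to $Y^i_s$ in $C^\infty$ as $\varepsilon\to0$. Hence $\varphi_{3/4}\to\psi$ in $C^\infty$, with supports in a fixed compact set. In case (ii), it also follows that the integral of $\alpha$ along every curve exceeds $1$ for small $\varepsilon$.

Finally, join $\varphi_{3/4}$ to $\psi$ during the interval $4/5\leqslant t\leqslant9/10$, by geodesic interpolation for an auxiliary metric on $D$. For small $\varepsilon$, this is a path of diffeomorphisms, supported in a fixed compact set, with uniformly small velocity. Since $c$ has a positive minimum there, $\alpha$ remains positive along the curves. With this modification, $H(x,t)=(\varphi_t(x),t)$ is the required map. $\square$

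We can now prove the main result of this section.

**Theorem 4.5.** *Let $\alpha$ be a nowhere-zero, completely nonholonomic one-form on a manifold $N$ of dimension $n\geqslant4$. Let $X_s$, $0\leqslant s\leqslant1$, be a smooth family of nowhere-zero vector fields that is independent of $s$ outside a compact set $K$. If $\alpha(X_0)>0$, then there is a compactly supported diffeomorphism $h$ of $N$ such that $(h^*\alpha)(X_1)>0$.*

*Proof.* Call a field $X$ *admissible* if $(h^*\alpha)(X)>0$ for some compactly supported diffeomorphism $h$.

Suppose that $X$ is admissible. Let $Q=D\times(0,1)$ be the interior of an embedded closed flow box, in which $X$ is a positive multiple of $\partial_t$. We claim that $X'$ is admissible whenever $X'-X$ is compactly supported in $Q$ and $dt(X')>0$ on $Q$.

Pullbacks of $\alpha$ are completely nonholonomic, so we may assume that $\alpha(X)>0$. Write $X'/dt(X')=\partial_t+Y_t$. Let $\psi_t$ be the isotopy of $D$ generated by $Y_t$, and put $H'(x,t)=(\psi_t(x),t)$. Let $H$ be given by Proposition 4.4(i) for $\psi_1$. Then $h=H\circ(H')^{-1}$ is compactly supported in $Q$, and $h_*X'$ is a positive multiple of $H_*\partial_t$. Extending $h$ by the identity proves the claim.

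Now fix $s_0$. Choose finitely many closed flow boxes for $X_{s_0}$, and functions $\chi_i$ compactly supported in their interiors with $\sum\chi_i=1$ on $K$. For fields sufficiently close to $X_{s_0}$, the flow boxes with the same bases and time lengths are still embedded and still contain the supports of the $\chi_i$ in their interiors. Their time coordinates are $C^1$-close to the original ones.

Hence, for $s$ and $s'$ near $s_0$, the claim applies to each consecutive pair of the fields
$$X_s+(\chi_1+\dots+\chi_i)(X_{s'}-X_s),\qquad i=0,1,\dots .$$
These fields lead from $X_s$ to $X_{s'}$. Thus admissibility of $X_s$ is locally constant in $s$, and $X_1$ is admissible. $\square$

## 5. The converse theorem and the proximal point algorithm

**Theorem 5.1.** *Let $n\geqslant4$, and let $\alpha$ be a completely nonholonomic one-form on $\mathbb R^n$. The following statements are equivalent.*

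(i) *The form $\alpha$ is strongly monotone for some Hadamard metric.*

(ii) *The form $\alpha$ is monotone for some Hadamard metric and has a positive zero.*

(iii) *The form $\alpha$ has exactly one zero, and this zero is positive.*

*Proof.* The implication (i) $\Rightarrow$ (ii) follows from Proposition 2.2 and (2.2). The implication (ii) $\Rightarrow$ (iii) follows from (2.3).

(iii) $\Rightarrow$ (i): After a translation and a dilation, the zero is $0$ and $\alpha(\partial_r)>0$ for $0<r\leqslant2$. By a partition of unity, choose a field $X_0$ on $\mathbb R^n\setminus\{0\}$ with $\alpha(X_0)>0$ and with $X_0=\partial_r$ for $r\leqslant1$. Regard $X_0$ as a map into $\mathbb R^n$ and put
$$X_s(r\theta)=X_0\bigl(((1-s)r+s)\,\theta\bigr).$$
These fields are nowhere zero and equal $\partial_r$ for $r\leqslant1$. Moreover, $X_1=\partial_r$ everywhere.

This homotopy is not compactly supported, so we carry it out in two stages. Choose $\mu:(0,\infty)\to[0,1]$ equal to $1$ near each positive even integer and to $0$ near each odd integer.

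First apply Theorem 4.5 to the family $X_{s\mu(r)}$ on each shell $\{2j-1<r<2j+1\}$, $j\geqslant1$. The resulting maps have compact supports in disjoint shells. They combine into a diffeomorphism $h_1$ of $\mathbb R^n$ with $(h_1^*\alpha)(X_{\mu(r)})>0$ away from $0$.

Next apply the theorem to $h_1^*\alpha$ and the family $X_{\mu(r)+s(1-\mu(r))}$ on each shell $\{2j<r<2j+2\}$, $j\geqslant0$. We obtain a diffeomorphism $h_2$ with $(h_2^*h_1^*\alpha)(\partial_r)>0$ away from $0$.

Finally, apply Proposition 4.4(ii), with $D=S^{n-1}$, on each shell $\{j<r<j+1\}$, $j\geqslant1$. This gives a diffeomorphism $h_3$ such that $h_3^*h_2^*h_1^*\alpha$ is positive along each ray and has integral at least $1$ across each of these shells.

All three maps are the identity near $0$. Thus $h_3^*h_2^*h_1^*\alpha$ is in polar position, and Theorem 3.2 completes the proof. $\square$

Combining this with Proposition 2.4, we settle the question of the introduction for generic equations that have a solution.

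**Corollary 5.2.** *Let $n\geqslant4$. A generic one-form on $\mathbb R^n$ has the following property. If it has a zero, then it is monotone for some Hadamard metric if and only if that zero is unique and positive.*

*Proof.* At a zero of a monotone form, $DF+DF^{\mathsf T}$ is positive semidefinite. For a generic form it is also invertible. Now apply Theorem 5.1. $\square$

**Corollary 5.3.** *Let $n\geqslant4$, and let $\alpha$ be a completely nonholonomic one-form on $\mathbb R^n$ whose only zero $p$ is positive. There is a Hadamard metric for which the algorithm (2.4) is well defined for all $x_0$ and all $\{\lambda_k\}\subset(0,1)$, and satisfies*
$$\mathrm d^2(x_k,p)\leqslant2^{-k}\,\mathrm d^2(x_0,p).$$

*Proof.* Take the metric constructed above, for which $\rho=1/2$. The algorithm is well defined by Proposition 2.2. By (2.1) and (2.4),
$$-2\langle\exp_{x_{k+1}}^{-1}x_k,\exp_{x_{k+1}}^{-1}p\rangle\geqslant\lambda_k^{-1}\,\mathrm d^2(x_{k+1},p).$$
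The comparison inequality for geodesic triangles [10, (2.3)] now gives $(1+\lambda_k^{-1})\,\mathrm d^2(x_{k+1},p)\leqslant\mathrm d^2(x_k,p)$. $\square$

**Remark 5.4.** Corollary 5.2 is false in the plane. With $\vartheta$ the polar angle, the polynomial form
$$\alpha=(1-r^2)\,r\,dr+(4-r^2)\,r^2d\vartheta$$
has a unique zero, which is positive. The circle $r=2$ is a closed integral curve, and $\alpha$ is negative on its outward normal. No curve along which $\alpha$ is positive can leave the enclosed disc. By (2.3), $\alpha$ is not monotone for any Hadamard metric.

Near this circle, the integral curves satisfy $dr/d\vartheta=-r(4-r^2)/(1-r^2)$. The right side has derivative $-8/3$ at $r=2$. The closed curve is therefore hyperbolic, and the obstruction persists under $C^1$-small perturbations.

## 6. Applications

### 6.1. Optimization problems

Gradients are the opposite extreme to nonholonomic forms, and Theorem 5.1 does not extend to them. Consider the following variant of an example in [4]:
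$$f(x)=x_1^2(1+x_2)^3+x_2^2+\dots+x_n^2 .$$
Its only critical point is $0$, which is a nondegenerate local minimum. However, $f$ is unbounded below. It is therefore not convex for any complete metric, and $df$ is not monotonizable.

In dimension at least four, this obstruction is unstable.

**Corollary 6.1.** *Let $n\geqslant4$, and let $f:\mathbb R^n\to\mathbb R$ have exactly one critical point, which is a nondegenerate local minimum. Then a generic one-form in some Whitney neighbourhood of $df$ is monotonizable.*

*Proof.* The forms with exactly one zero, that zero being positive, constitute an open set in the Whitney topology. Apply Proposition 2.4 and Theorem 5.1. $\square$

### 6.2. Minimax problems

Let $L(x,y)$ be a function on $\mathbb R^k\times\mathbb R^l$, to be maximized in $x$ and minimized in $y$. Put $\alpha_L=d_yL-d_xL$. For a product metric and a saddle function $L$, the corresponding vector field is the field $A_L$ of [10, Section 5.2].

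**Theorem 6.2.** *Let $k,l\geqslant2$. Suppose that the mixed Hessian $L_{xy}$ has rank at least two everywhere, or that $L$ is generic. Then $\alpha_L$ is strongly monotone for some Hadamard metric on $\mathbb R^{k+l}$ if and only if $L$ has exactly one critical point and, at that point, $L_{xx}$ is negative definite and $L_{yy}$ is positive definite.*

*Proof.* The zeros of $\alpha_L$ are the critical points of $L$. The symmetric part of its derivative is $\operatorname{diag}(-L_{xx},L_{yy})$. By Theorem 5.1, it suffices to verify complete nonholonomy. We have
$$d\alpha_L=2\sum_{i,j}L_{x_iy_j}\,dx_i\wedge dy_j ,$$
which has rank at least four under the first hypothesis.

For generic $L$, we repeat the proof of Proposition 2.4 with $n=k+l$. Whichever coefficient is nonzero, we can label it $F_n$ and choose the indices $1$ and $2$ to represent one of the remaining $x$-variables and one of the remaining $y$-variables, respectively. By (2.5), $c_j$ is then a function of the $(j+2)$-jet of $L$. Its derivative with respect to $\partial_1^{j+1}\partial_2L$ is $-2/F_n$. So the equations $c_0=\dots=c_n=0$ are again independent. $\square$

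The metric in this theorem need not be a product. No concavity or convexity of $L$ is required away from the critical point.

### 6.3. Variational inequalities

Let $K$ be the closed unit ball of $\mathbb R^n$, where $n\geqslant4$, and let $\alpha=\sum F_i\,dx_i$. For any Hadamard metric in which $K$ is convex, the variational inequality of [10, Section 5.3] asks for $x\in K$ such that
$$\alpha(\exp_x^{-1}y)\geqslant0\quad\forall y\in K. \tag{6.1}$$
Its solutions do not depend on the metric. They are the zeros of $F$ in $K$ and the points $x\in\partial K$ at which $F(x)$ is a negative multiple of $x$.

Suppose that $0$ is the only solution and that it is a positive zero. After a change of coordinates, this covers any image of the ball under a diffeomorphism of $\mathbb R^n$, with a unique solution that is interior and positive.

Let $\mathcal M$ be the space of continuous maps $S^{n-1}\to\mathbb R^n\setminus\{0\}$, with the inclusion $\iota$ as base point. Let $\mathcal M_0$ consist of the maps whose value at $\theta$ is never a negative multiple of $\theta$. This subset is star-shaped about $\iota$, hence contractible.

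The maps $\theta\mapsto F(r\theta)$ form a path in $\mathcal M$ that lies in $\mathcal M_0$ for small $r>0$ and for $r=1$. Closing the path inside $\mathcal M_0$ gives a class
$$\omega(F)\in\pi_1(\mathcal M,\iota)\cong\pi_n(S^{n-1})\cong\mathbb Z/2 .$$
The first isomorphism comes from the evaluation fibration, since $S^{n-1}$ is $2$-connected. The class is defined in the same way for any nowhere-zero field on $K\setminus\{0\}$ with these two boundary properties. It is invariant under homotopies through such fields.

**Theorem 6.3.** *Let $n\geqslant4$, and let $\alpha$ be completely nonholonomic in the interior of $K$. Suppose that $0$ is the only solution of (6.1) and is a positive zero. The following statements are equivalent.*

(i) *For some Hadamard metric on $\mathbb R^n$, the set $K$ is convex and $\alpha$ is monotone on $K$.*

(ii) *For some Hadamard metric on $\mathbb R^n$, the set $K$ is convex and $\alpha$ is strongly monotone on $K$.*

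(iii) $\omega(F)=0$.

*Proof.* Inner products in this proof are Euclidean. We begin with an observation. Suppose that $\langle F,X\rangle>0$ on $K\setminus\{0\}$, and that $\langle X(x),x\rangle\geqslant0$ near $0$ and on $\partial K$. Then
$$\omega(X)=\omega(F). \tag{6.2}$$
Indeed, $(1-s)F+sX$ has positive inner product with $X$. It is therefore nonzero, and it is not a negative multiple of $x$ at the points in question.

The implication (ii) $\Rightarrow$ (i) is immediate.

(i) $\Rightarrow$ (iii): Let $\gamma_x:[0,1]\to K$ be the geodesic from $0$ to $x$. Put
$$X_\tau(x)=\frac{x-\gamma_x(\tau)}{1-\tau}\quad(0\leqslant\tau<1),\qquad X_1(x)=\gamma_x'(1).$$
This is a continuous family of fields that do not vanish on $K\setminus\{0\}$. Near $0$ we have $X_\tau(x)=x+O(|x|^2)$, uniformly in $\tau$. On $\partial K$ we have $\langle X_\tau(x),x\rangle\geqslant0$, since $\gamma_x$ stays in $K$. Also, $\langle F,X_1\rangle>0$ by (2.3). Since $X_0(x)=x$, equation (6.2) gives $\omega(F)=\omega(X_1)=\omega(X_0)=0$.

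(iii) $\Rightarrow$ (ii): Choose a field $X_0$ with $\alpha(X_0)>0$ on $K\setminus\{0\}$, equal to $\partial_r$ near $0$ and to $\partial_r+F/|F|$ near $\partial K$. This is possible because $F$ is not a negative multiple of $x$ on $\partial K$. For the same reason, $dr(X_0)>0$ near $\partial K$. By (6.2), $\omega(X_0)=0$.

The maps $c\in\mathcal M$ with $\langle c(\theta),\theta\rangle>0$ for all $\theta$ form a convex subset of $\mathcal M_0$ containing $\iota$. Since $\omega(X_0)=0$, the path $r\mapsto X_0(r\,\cdot)$ can be deformed into this subset while its two end portions are kept fixed. After smoothing, we obtain a family $X_s$ of nowhere-zero fields, independent of $s$ outside a compact subset of $\{0<r<1\}$, with $dr(X_1)>0$.

Theorem 4.5 gives a diffeomorphism $h$, compactly supported in $\{0<r<1\}$, with $(h^*\alpha)(X_1)>0$ on $K\setminus\{0\}$.

Extend $X_1$ outside $K$, keeping $dr(X_1)>0$. The flow of $X_1/dr(X_1)$ then defines a diffeomorphism $\Phi$ of $\mathbb R^n$ that is the identity near $0$, preserves every sphere about $0$, and maps rays to trajectories of $X_1$. Thus $(\Phi^*h^*\alpha)(\partial_r)>0$ on $K\setminus\{0\}$, and hence on a slightly larger punctured ball.

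Interpolating with $r\,dr$ outside $K$ gives a form in polar position that agrees with $\Phi^*h^*\alpha$ on $K$. Apply Theorem 3.2 with $R=1$, and transport the metric by $h\circ\Phi$, which preserves $K$. $\square$

When $\omega(F)=0$, it follows from [10, Theorem 5.12] that the constrained proximal point algorithm for this metric converges to the solution from every initial point in $K$.

**Remark 6.4.** The obstruction does occur. Let $T(r)$ be a rotation in a fixed plane, through an angle that increases from $0$ to $2\pi$ and is constant near $r=0$ and near $r=1$. Put $F(x)=T(|x|)x$. Then $\omega(F)$ is the image of the generator of $\pi_1(SO(n-1))$ under the $J$-homomorphism [19], and this image is nonzero.

A small generic perturbation, with its zero moved back to $0$ by a diffeomorphism of $K$ close to the identity, satisfies the hypotheses of Theorem 6.3 and has the same class. It is not monotone on $K$ for any Hadamard metric that makes $K$ convex.

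## References

1. A. A. Agrachev and M. Caponigro, 'Controllability on the group of diffeomorphisms', *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009) 2503–2509.
2. R. L. Bishop and B. O'Neill, 'Manifolds of negative curvature', *Trans. Amer. Math. Soc.* 145 (1969) 1–49.
3. N. Boumal, C. Criscitiello and Q. Rebjock, 'Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares', Preprint, 2026.
4. B. Calvert and M. K. Vamanamurthy, 'Local and global extrema for functions of several variables', *J. Austral. Math. Soc. Ser. A* 29 (1980) 362–368.
5. P. Chaipunya and F. Kohsaka, 'The proximal point method and its two variants for monotone vector fields in Hadamard spaces', Preprint, 2026, arXiv:2605.01354.
6. J. X. Da Cruz Neto, O. P. Ferreira, L. R. Lucambio Pérez and S. Z. Németh, 'Convex- and monotone-transformable mathematical programming problems and a proximal-like point method', *J. Global Optim.* 35 (2006) 53–69.
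7. J. X. Da Cruz Neto, I. D. Melo and P. A. Sousa, 'Non-existence of strictly monotone vector fields on certain Riemannian manifolds', *Acta Math. Hungar.* 146 (2015) 240–246.
8. P. Giesl, 'Converse theorems on contraction metrics for an equilibrium', *J. Math. Anal. Appl.* 424 (2015) 1380–1403.
9. M. Golubitsky and V. Guillemin, *Stable mappings and their singularities* (Springer, New York, 1973).
10. C. Li, G. López and V. Martín-Márquez, 'Monotone vector fields and the proximal point algorithm on Hadamard manifolds', *J. London Math. Soc.* (2) 79 (2009) 663–683.
11. M. S. Louzeiro, R. Serra and S. Vieira, 'Inexact proximal method on Hadamard manifolds', Preprint, 2026, arXiv:2611.26873.
12. J. Martínez-Aguirre and Á. del Pino, 'Classification of tangent and transverse knots in bracket-generating distributions', Preprint, 2022.
13. S. Z. Németh, 'Monotone vector fields', *Publ. Math. Debrecen* 54 (1999) 437–449.
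14. T. Rapcsák, *Smooth nonlinear optimization in $\mathbb R^n$* (Kluwer, Dordrecht, 1997).
15. R. T. Rockafellar, 'Monotone operators and the proximal point algorithm', *SIAM J. Control Optim.* 14 (1976) 877–898.
16. I. Sakos, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras, 'Exploiting hidden structures in non-convex games for convergence to Nash equilibrium', *Advances in Neural Information Processing Systems* 36 (2023).
17. H. J. Sussmann, 'Orbits of families of vector fields and integrability of distributions', *Trans. Amer. Math. Soc.* 180 (1973) 171–188.
18. C. Udrişte, *Convex functions and optimization methods on Riemannian manifolds* (Kluwer, Dordrecht, 1994).
19. G. W. Whitehead, 'On the homotopy groups of spheres and rotation groups', *Ann. of Math.* 43 (1942) 634–640.
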